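# An elementary computation of the biconjugate of a convex integral functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be a $\sigma$-finite measure, $\gamma$ a finite nonnegative convex function on $\mathbb R$ with $\gamma(0)=0$, and $V$ a vector space of measurable functions on which $v\mapsto\int\gamma(v)\,dR$ is finite. Léonard computed the biconjugate of this functional on the algebraic bidual $V^{**}$. We give a short proof of his theorem in its full generality.

One conjugation formula, which requires neither a topology nor an even integrand, is proved directly and applied twice. The duality theory of Orlicz spaces is not used. Beyond elementary facts, the proof needs only the Hahn–Banach and Radon–Nikodym theorems.

*Keywords:* convex integral functionals, biconjugates, relatively bounded forms, singular forms.

*Mathematics Subject Classification:* 52A41, 46E30, 46B10.

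## 1. Introduction

Fix a measure space $(\Omega,\mathcal A,R)$ and a function $\gamma$ such that

$$R\text{ is }\sigma\text{-finite},\qquad \gamma:\mathbb R\to[0,\infty[\ \text{ is convex},\qquad \gamma(0)=0. \tag{1.1}$$

Let $V$ be a vector space of measurable functions on which $\Psi(v)=\int\gamma(v)\,dR$ is finite. The conjugate and the biconjugate of $\Psi$ are defined on the algebraic dual $V^*$ and the algebraic bidual $V^{**}$ by

$$\Psi^*(m)=\sup_{v\in V}\{m(v)-\Psi(v)\},\qquad \overline\Psi(\xi)=\sup_{m\in V^*}\{\xi(m)-\Psi^*(m)\}. \tag{1.2}$$

Léonard's theorem ([Lé1], Theorem 6.4) describes a subset of $V^{**}$ outside which $\overline\Psi$ is infinite, and on which

$$\overline\Psi(\xi)=\int\gamma(\xi^{\rm ac})\,dR+\sup\Big\{\xi^{\rm s}(f)\,;\ \int\gamma^*(f)\,dR<\infty\Big\}.$$

Here $\gamma^*$ is the conjugate of $\gamma$, and $\xi^{\rm ac}$, $\xi^{\rm s}$ are the absolutely continuous and singular parts of $\xi$. The purpose of this note is to give a short, self-contained proof of that theorem, which is stated precisely as Theorem 4.4.

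**The motivations.** The function $\overline\Psi$ is the largest convex $\sigma(V^{**},V^*)$-lower semicontinuous extension of $\Psi$. It is used in [Lé2] to describe entropy minimizers under linear constraints. The basic example $\gamma(x)=e^x-x-1$ grows at different rates at $+\infty$ and $-\infty$, so a single Orlicz norm is not adapted to it. Much of the original proof is spent on this difficulty. It disappears if the computation is based on order boundedness instead of continuity.

**Some known results.** Conjugates of integral functionals were computed by Rockafellar on decomposable spaces [Ro1] and on $L_\infty$ [Ro2], and by Kozek on Orlicz spaces [Ko]. Ruf [Ru] treats Orlicz spaces of Banach-valued functions.

The proof in [Lé1] combines four tools:

- a priori norm estimates for the effective domains;
- a reduction to even integrands, carried out in abstract Riesz spaces;
- a dual equality from [Lé3], which requires inf-compactness;
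- Kozek's theorems on the dual of an Orlicz space and on conjugates in that duality.

The later account [Lé4] already works on the span of the domain of the conjugate, as we shall. It still relies on the Riesz space reduction and on Orlicz duality.

The closest precedent for our conjugation formula is Theorem 14 of Pennanen and Perkkiö [PP2], which has a short proof and allows general normal integrands. It concerns continuous forms on a Fréchet space of random variables whose dual is assumed to split into regular and singular parts, and it uses the interchange theorem for normal integrands. Splittings of this kind are derived in [PP1] from the theorem of Yosida and Hewitt [YoH]. To use that result here, one would still have to supply the topologies, the splitting and the a priori continuity of $\xi$.

**The method.** We compute the conjugate at an *arbitrary* linear form on a space of functions (Proposition 3.2). Finiteness of the conjugate forces the form to be relatively bounded. Such a form is an integral once a set of small measure has been removed from any given set of finite measure. Pasting two test functions then gives the formula. Applying it first to $\gamma$ and then to $\gamma^*$ yields $\overline\Psi$, and none of the four tools above is needed.

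The individual devices are classical. Lemma 3.1 is a version of the Yosida–Hewitt decomposition, proved by an exhaustion argument of the usual kind. Pasting goes back to [Ro1] and [Ro2]; see also ([PP2], Lemma 13). Our contribution is to carry out the whole computation with these devices alone.

**Outline of the paper.** Section 2 removes the dependence on the subspace $V$. Section 3 proves the conjugation formula. Section 4 derives $\overline\Psi$ (Theorem 4.2) and then expresses the result in terms of positive and negative parts, as in [Lé1] (Theorem 4.4).

## 2. Restriction to a subspace

We use the Hahn–Banach theorem in the following form ([ReS], Theorem III.5).

**(2.1)** *Let $p$ be a real-valued convex function on a real vector space $X$. A linear form defined on a subspace of $X$ and dominated there by $p$ extends to a linear form on $X$ dominated by $p$.*

Let $\Phi$ be a real-valued convex function on a vector space $U$, and let $\Psi$ be its restriction to a subspace $V$. Define $\Phi^*$ and $\overline\Phi$ as in (1.2). We regard $V^{**}$ as a subspace of $U^{**}$ by setting $\xi(\ell)=\xi(\ell_{|V})$ for $\ell\in U^*$.

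**Lemma 2.1.** *Let $\xi\in V^{**}$.*

(a) $\overline\Psi(\xi)=\overline\Phi(\xi)$.

(b) *On each finite subset of $U^*$, $\xi$ agrees with some element of $V$.*

*Proof.* (a) Since $\Psi^*(\ell_{|V})\le\Phi^*(\ell)$, we have $\overline\Psi(\xi)\ge\overline\Phi(\xi)$. Conversely, if $c=\Psi^*(m)<\infty$, then $m\le\Phi+c$ on $V$. By (2.1), $m$ has an extension $\ell$ with $\Phi^*(\ell)\le c$. Hence $\xi(m)-c\le\overline\Phi(\xi)$.

(b) Let $\ell_1,\dots,\ell_k\in U^*$. The vectors $(\ell_i(v))_{i\le k}$, $v\in V$, form a subspace of $\mathbb R^k$. If $a$ is orthogonal to it, then $\sum a_i\ell_i$ vanishes on $V$, so $\sum a_i\xi(\ell_i)=0$. Thus $(\xi(\ell_i))_{i\le k}$ lies in this subspace. ∎

## 3. Convex conjugates on a space of functions

All sets and functions on $\Omega$ are measurable and are considered up to null sets. Let $L_0$ be the space of real functions, and put $I_\theta(f)=\int\theta(f)\,dR$.

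**Definitions.** A vector space $E\subset L_0$ is *admissible* if it is stable under multiplication by bounded functions and contains the indicators of all sets of finite measure. For $\xi\in E^*$ and $f\in E$, put

$$|\xi|(f)=\sup\{\xi(\varphi f)\,;\ |\varphi|\le1\}.$$

The form $\xi$ is *relatively bounded* if this is finite for every $f$, that is, if $\xi$ is bounded on order intervals. We write $gR$ for the form $f\mapsto\int fg\,dR$.

A sequence $B=(B_n)_{n\ge1}$ of sets of finite measure is *localizing* if it increases to $\Omega$. Let $L_\infty(B)\subset E$ consist of the bounded functions which vanish outside some $B_n$. A relatively bounded form is *singular* if it vanishes on $L_\infty(B)$ for some localizing $B$.

*Remark.* In [Lé1], $s$ is called singular if $|s|(1_{\Omega_p\setminus A_k})=0$ for all $p,k$, where $(\Omega_p)$ is localizing and $(A_k)$ is nonincreasing with $R(A_k)\to0$. The two notions coincide. Take $B_n=\Omega_n\setminus A_n$ in one direction, and $\Omega_p=B_p$, $A_k=\emptyset$ in the other.

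**Lemma 3.1.** *A relatively bounded form $\xi$ on an admissible space $E$ has a unique decomposition $\xi=gR+s$, where $fg$ is integrable for all $f\in E$ and $s$ is singular. Moreover,*

$$\int|fg|\,dR\le|\xi|(f),\qquad f\in E. \tag{3.1}$$

We write $\xi^{\rm ac}=g$ and $\xi^{\rm s}=s$.

*Proof.* Let $(\Omega_n)$ be localizing and put $M_n=2^n\big(1+|\xi|(1_{\Omega_n})\big)$. For each $n$, choose a maximal family of disjoint sets $A\subset\Omega_n$ satisfying $|\xi(1_A)|>M_nR(A)$. These sets are not null, so the family is countable; call it $(A_j)$. With suitable signs, every finite sum satisfies

$$M_n\sum_jR(A_j)\le\xi\Big(\sum_j\pm1_{A_j}\Big)\le|\xi|(1_{\Omega_n}).$$

Hence $C_n=\Omega_n\setminus\bigcup_jA_j$ satisfies $R(\Omega_n\setminus C_n)\le2^{-n}$, and the sets $B_n=C_1\cup\dots\cup C_n$ form a localizing sequence. By maximality,

$$|\xi(1_A)|\le M_nR(A)\qquad\text{for all }A\subset C_n.$$

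Since $(M_n)$ increases, the same bound holds for all $A\subset B_n$.

Thus $A\mapsto\xi(1_A)$ is an absolutely continuous signed measure on each $B_n$. The Radon–Nikodym theorem gives a function $g$ with $\xi(f)=\int fg\,dR$ for all simple $f\in L_\infty(B)$. This extends to all of $L_\infty(B)$ by uniform approximation, because $|\xi|(1_{B_n})<\infty$.

For $f\in E$, apply this identity to $\varphi f$ with $\varphi=\operatorname{sign}(fg)\,1_{B_n\cap\{|f|\le n\}}$, and let $n\to\infty$. This proves (3.1), and $s=\xi-gR$ is singular.

If $g'$ and $B'$ come from another decomposition, then $g$ and $g'$ have the same integral over every subset of $B_n\cap B_n'$. Hence $g=g'$. ∎

**Proposition 3.2.** *Let $E$ be admissible and let $\theta:\mathbb R\to[0,\infty]$ be convex with $\theta(0)=0$. Put $D=\{f\in E\,;\ I_\theta(f)<\infty\}$ and, for $\xi\in E^*$,*

$$c=\sup_{f\in D}\{\xi(f)-I_\theta(f)\}.$$

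(a) *If $D$ spans $E$ and $c<\infty$, then $\xi$ is relatively bounded.*

(b) *If $\xi$ is relatively bounded, then $c=I_{\theta^*}(\xi^{\rm ac})+\sup_D\xi^{\rm s}$.*

*Proof.* (a) Let $f\in D$ and $|\varphi|\le1$. Write $\varphi=2\psi-1$ with $0\le\psi\le1$. Since $\theta(\psi f)\le\theta(f)$,

$$\xi(\varphi f)=2\xi(\psi f)-\xi(f)\le2c+2I_\theta(f)-\xi(f).$$

So $|\xi|$ is finite on $D$. Being subadditive and absolutely homogeneous, it is finite on the span of $D$.

(b) Write $\xi=gR+s$, with $s=0$ on $L_\infty(B)$. The inequality $\le$ follows from $fg-\theta(f)\le\theta^*(g)$.

For the converse, choose $x_0=0,x_1,x_2,\dots$ such that the points $(x_j,\theta(x_j))$ form a dense subset of $\{(x,\theta(x))\,;\ \theta(x)<\infty\}$. At each point of $\Omega$, let $h_n$ be the first of $x_0,\dots,x_n$ which maximizes $xg-\theta(x)$ among these values. Then $h_n$ takes finitely many values, and

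$$0\le h_ng-\theta(h_n)\uparrow\theta^*(g).$$

Fix $f\in D$ and put $F_n=B_n\cap\{|f|\le n\}$. Let $f_n$ equal $h_n$ on $F_n$ and $f$ elsewhere. Then $f_n\in D$ and $f_n-f\in L_\infty(B)$, so $s(f_n)=s(f)$. Testing with $f_n$ gives

$$c\ \ge\ \int_{F_n}\big(h_ng-\theta(h_n)\big)\,dR+\int_{\Omega\setminus F_n}\big(fg-\theta(f)\big)\,dR+s(f).$$

As $F_n\uparrow\Omega$, the first integral tends to $I_{\theta^*}(g)$ by monotone convergence. The second tends to $0$ by dominated convergence. Taking the supremum over $f\in D$ completes the proof. ∎

## 4. The biconjugate of the integral functional

Assume (1.1). We also suppose $\gamma\not\equiv0$, except in the statement of Theorem 4.4 and the last step of its proof. Put

$$U=\{u\in L_0\,;\ I_\gamma(\lambda u)<\infty\ \text{ for all }\lambda\in\mathbb R\},$$

$$D=\{f\in L_0\,;\ I_{\gamma^*}(f)<\infty\},\qquad L=\operatorname{span}D.$$

Let $\Phi$ be the restriction of $I_\gamma$ to $U$. The spaces $V$ of the introduction are exactly the subspaces of $U$, and $\Psi=\Phi_{|V}$.

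Both $U$ and $D$ are stable under multiplication by $[0,1]$-valued functions. Moreover $\gamma$ is finite, and $\gamma^*$ is finite at some nonzero point because $\gamma\not\equiv0$. Hence $U$ and $L$ are admissible.

By the inequality $|fu|\le\gamma^*(f)+\gamma(u)+\gamma(-u)$, each $f\in L$ defines a relatively bounded form $fR$ on $U$. This identifies $L$, with its order, with a subspace of $U^*$. In particular, every $\xi\in V^{**}$ acts on $L$.

**Proposition 4.1.** *The effective domain of $\Phi^*$ is $D$, and $\Phi^*=I_{\gamma^*}$ on $D$.*

*Proof.* Apply Proposition 3.2 with $E=U$ and $\theta=\gamma$. If $\Phi^*(\ell)<\infty$, then $\ell$ is relatively bounded. For every relatively bounded $\ell$,

$$\Phi^*(\ell)=I_{\gamma^*}(\ell^{\rm ac})+\sup_U\ell^{\rm s}.$$

Since $U$ is a vector space, the last term is $0$ if $\ell^{\rm s}=0$ and $+\infty$ otherwise. ∎

**Theorem 4.2.** *Assume (1.1) and $\gamma\not\equiv0$. Let $V$ be a subspace of $U$ and let $\xi\in V^{**}$. If $\xi$ is relatively bounded on $L$, with decomposition $\xi_{|L}=gR+s$, then*

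$$\overline\Psi(\xi)=I_\gamma(g)+\sup_Ds.$$

*Otherwise $\overline\Psi(\xi)=+\infty$.*

*Proof.* By Lemma 2.1(a) and Proposition 4.1,

$$\overline\Psi(\xi)=\sup_{f\in D}\{\xi(f)-I_{\gamma^*}(f)\}. \tag{4.1}$$

Apply Proposition 3.2 with $E=L$ and $\theta=\gamma^*$, noting that $\gamma^{**}=\gamma$. ∎

**Positive and negative parts.** The computation of $\overline\Psi$ is now complete. It remains to obtain the result in the exact form given in [Lé1]. That form refers to the space $U^{\rm b}$ of all relatively bounded forms on $U$, which we identify first. The argument begins like the classical proof that positive forms on a Banach lattice are continuous.

**Lemma 4.3.** $U^{\rm b}=L$.

*Proof.* We have seen that $L\subset U^{\rm b}$. Let $\ell\in U^{\rm b}$, and put $\rho(x)=\gamma(x)+\gamma(-x)$ and $K=\{u\in U\,;\ I_\rho(u)\le1\}$.

Suppose that $\ell$ is unbounded on $K$. Choose $u_k\in K$ with $\ell(u_k)\ge4^k$ and put $w=\sup_k2^{-k}|u_k|$. With $\rho(\infty)=\infty$, we have for every $\lambda>0$

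$$I_\rho(\lambda w)\le\sum_kI_\rho(\lambda2^{-k}u_k)<\infty,$$

because each term is finite, and is at most $\lambda2^{-k}$ once $2^k\ge\lambda$. So $w$ is finite almost everywhere and belongs to $U$. But $|\ell|(w)\ge2^k$ for all $k$, a contradiction.

Let $C>0$ bound $\ell$ on $K$. By convexity $u/(1+I_\rho(u))\in K$, so

$$\ell(u)/C\le1+\Phi(u)+\Phi(-u),\qquad u\in U.$$

By (2.1), the form $(u,-u)\mapsto\ell(u)/C$ extends to a form $(u,v)\mapsto\ell_1(u)+\ell_2(v)$ on $U\times U$ which is dominated by $1+\Phi(u)+\Phi(v)$. Then $\Phi^*(\ell_i)\le1$, so $\ell_1,\ell_2\in D$ and $\ell=C(\ell_1-\ell_2)\in L$. ∎

We now recall the notation of [Lé1]. Let $U^{\rm bb}$ be the set of those $\xi\in U^{**}$ which are bounded on the order intervals of $U^{\rm b}$. On $U^{\rm b}$, such a form is the difference $\xi_+-\xi_-$ of the nonnegative linear forms determined by

$$\xi_\pm(f)=\sup\{\pm\xi(h)\,;\ 0\le h\le f\},\qquad f\ge0$$

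(see [Bo], Ch. 2, §2).

Put $\gamma_\pm(x)=\gamma(\pm|x|)$, so that $\gamma_\pm^*(y)=\gamma^*(\pm|y|)$. The Orlicz space $L_{\gamma^*_\pm}\subset L$ consists of the multiples of elements of

$$K_\pm=\{f\in L_0\,;\ I_{\gamma^*_\pm}(f)\le1\}.$$

By the definition of the Luxemburg norm, a linear form on this space is continuous exactly when it is bounded on $K_\pm$. Define

$$W_\Phi=\{\xi\in U^{\rm bb}\,;\ \xi_+\text{ is continuous on }L_{\gamma_+^*}\text{ and }\xi_-\text{ is continuous on }L_{\gamma_-^*}\},$$

and let $W_\Psi$ be the $\sigma(W_\Phi,\operatorname{dom}\Phi^*)$-closure of $V$ in $W_\Phi$.

For $\xi\in W_\Phi$, let $\xi_\pm^{\rm ac}$ and $\xi_\pm^{\rm s}$ be the two parts of the restriction of $\xi_\pm$ to $L_{\gamma^*_\pm}$, given by Lemma 3.1. This space is admissible unless $\gamma_\pm\equiv0$. In that case it is $\{0\}$, and both parts are taken to be zero.

**Theorem 4.4** ([Lé1], Theorem 6.4). *Assume (1.1) and let $V$ be a subspace of $U$. For $\xi\in V^{**}$, we have $\overline\Psi(\xi)=+\infty$ if $\xi\notin W_\Psi$. If $\xi\in W_\Psi$, then*

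$$\overline\Psi(\xi)=\int\gamma(\xi_+^{\rm ac}-\xi_-^{\rm ac})\,dR+\sup_{f\in D,\ f\ge0}\xi_+^{\rm s}(f)+\sup_{f\in D,\ f\le0}\xi_-^{\rm s}(|f|). \tag{4.2}$$

The sum of the last two terms is what [Lé1] denotes by $\sup_{f\in D}\langle\xi^{\rm s},f\rangle$; see the remark after Theorem 6.3 there.

*Proof.* *The domain.* Suppose $c=\overline\Psi(\xi)<\infty$. By Theorem 4.2 and Lemma 4.3, $\xi\in U^{\rm bb}$. If $f\in K_\pm$ and $0\le h\le|f|$, then $I_{\gamma^*}(\pm h)\le1$, and (4.1) gives $\pm\xi(h)\le c+1$. Hence

$$|\xi_\pm(f)|\le\xi_\pm(|f|)\le c+1,$$

so $\xi\in W_\Phi$. In particular $V\subset W_\Phi$, since $\overline\Psi\le\Psi$ on $V$. Lemma 2.1(b) now shows that $\xi\in W_\Psi$.

*The integral term.* Let $\xi\in V^{**}\cap W_\Psi$. Theorem 4.2 applies; write $\xi_{|L}=gR+s$, with $s=0$ on $L_\infty(B)$. For nonnegative $f\in L_\infty(B)$,

$$\xi_\pm(f)=\sup_{0\le h\le f}\int\pm hg\,dR=\int fg_\pm\,dR,$$

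where $g_\pm=\max(\pm g,0)$. So the forms $s_\pm=\xi_\pm-g_\pm R$ are singular on $L$. They satisfy $s=s_+-s_-$, and they are nonnegative by (3.1) applied to $\xi_\pm$.

If $\gamma_\pm\not\equiv0$, uniqueness in Lemma 3.1 shows that $\xi_\pm^{\rm ac}=g_\pm$ and that $\xi_\pm^{\rm s}$ is the restriction of $s_\pm$. If $\gamma_\pm\equiv0$, replacing $g_\pm$ by $0$ does not change $\gamma(g_+-g_-)$, and $\xi^{\rm s}_\pm$ is still the restriction of $s_\pm$. In all cases the integral in (4.2) equals $I_\gamma(g)$.

*The singular term.* We must show that

$$\sup_Ds=\sup\{s_+(a)+s_-(b)\,;\ a,b\ge0,\ a\in D,\ -b\in D\}.$$

The inequality $\le$ follows from $s(f)\le s_+(f_+)+s_-(f_-)$. For the converse, fix $a$ and $b$, and let $0\le h\le a$ and $0\le k\le b$. Then $-b\le h-k\le a$, so $h-k\in D$ and

$$\xi(h)-\xi(k)\le\int(ag_++bg_-)\,dR+\sup_Ds.$$

The supremum of the left side over $h$ and $k$ is $\xi_+(a)+\xi_-(b)$. Hence $s_+(a)+s_-(b)\le\sup_Ds$, which proves (4.2).

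*The case $\gamma\equiv0$.* Here $U=L_0$, $\operatorname{dom}\Phi^*=\{0\}$ and $W_\Psi=U^{\rm bb}$. Both $\overline\Psi$ and the right side of (4.2) vanish, so we only need to check that $U^{\rm bb}=U^{**}$.

Let $\ell=gR+s\in U^{\rm b}$, with $s=0$ on $L_\infty(B)$. Given $u\in L_0$, put $F_n=B_n\cap\{|u|\le n\}$ and $w=|u|\sum_n1_{\Omega\setminus F_n}\in L_0$. Then

$$n|s(u)|=|s(nu1_{\Omega\setminus F_n})|\le|s|(w)\qquad\text{for all }n,$$

so $s=0$. Since $gu$ is integrable for every $u\in L_0$, the set $\{g\ne0\}$ contains no infinite sequence of disjoint non-null sets. It is therefore a finite union of atoms. Thus every order interval of $U^{\rm b}$ is a bounded subset of a finite-dimensional space, and every linear form is bounded on it. ∎

*Remarks.*

1. The parts of $\xi\in W_\Phi$ lie in the spaces specified in [Lé1]. Suppose $\gamma_\pm\not\equiv0$ and let $C>0$ bound $\xi_\pm$ on $K_\pm$. By (3.1) and convexity, for $f\in L_{\gamma_\pm^*}$,
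$$\int f\xi_\pm^{\rm ac}\,dR\le\xi_\pm(|f|)\le C\big(1+I_{\gamma^*_\pm}(f)\big).$$
Proposition 3.2(b) then gives $I_{\gamma_\pm}(\xi_\pm^{\rm ac}/C)\le1$, so $\xi_\pm^{\rm ac}\in L_{\gamma_\pm}$. The form $\xi_\pm^{\rm s}$ is continuous because $0\le\xi_\pm^{\rm s}\le\xi_\pm$.

2. Taking $V=U$ gives Theorem 6.3 of [Lé1]. The completeness of $\mathcal A$, which is assumed there, has not been used.

## References

[Bo] N. Bourbaki. *Intégration*, Chapitres 1–4. Hermann, Paris.

[Ko] A. Kozek. Convex integral functionals on Orlicz spaces. *Ann. Soc. Math. Polonae, Series I* (1979), 109–135.

[Lé1] C. Léonard. Convex conjugates of integral functionals. *Acta Math. Hungar.* **93** (2001), 253–280.

[Lé2] C. Léonard. Minimizers of energy functionals. *Acta Math. Hungar.* **93** (2001), 281–325.

[Lé3] C. Léonard. Minimization of energy functionals applied to some inverse problems. *Appl. Math. Optim.* **44** (2001), 273–297.

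[Lé4] C. Léonard. Minimization of entropy functionals. *J. Math. Anal. Appl.* **346** (2008), 183–204. arXiv:0710.1462.

[PP1] T. Pennanen and A.-P. Perkkiö. Topological duals of locally convex function spaces. arXiv:2008.08934.

[PP2] T. Pennanen and A.-P. Perkkiö. Dual solutions in convex stochastic optimization. arXiv:2205.15825.

[ReS] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis.* Academic Press, 1980.

[Ro1] R. T. Rockafellar. Integrals which are convex functionals. *Pacific J. Math.* **24** (1968), 525–539.

[Ro2] R. T. Rockafellar. Integrals which are convex functionals, II. *Pacific J. Math.* **39** (1971), 439–469.

[Ru] T. Ruf. Non-separably valued Orlicz spaces I. arXiv:2204.12282.

[YoH] K. Yosida and E. Hewitt. Finitely additive measures. *Trans. Amer. Math. Soc.* **72** (1952), 46–66.
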